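# Federated Learning with Intermittent Clients: A Short Convergence Proof by Averaging the Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*—FLICS-AVG is a federated learning algorithm that selects intermittently available clients greedily and weights their updates by inverse empirical participation. We give a short, self-contained proof of the convergence theorem stated for it by Ribero, Vikalo and de Veciana. That theorem has two forms: the printed one, in which the sampling variance is summed over rounds, and a stronger one, needed for the $O(1/\sqrt T)$ rate, in which it is averaged. We prove the printed form for every ergodic availability process in three lines. We show that the averaged form and the rate are false in that generality, and prove both when availability is driven by a finite irreducible Markov chain. The proof shifts the model by a moving average of its gradient errors, so the updates need not be unbiased in any round.**

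***Index Terms*—Federated learning, client intermittency, non-convex optimization, perturbed iterates.**

## I. Introduction

In cross-device federated learning, a server trains a model $\mathbf w\in\mathbb R^d$ with whichever clients it can reach in each round. When the clients form $M$ groups with data distributions $\mathcal D_1,\dots,\mathcal D_M$, the objective is

$$F(\mathbf w)=\sum_{j=1}^M p_jF_j(\mathbf w),\qquad F_j(\mathbf w)=\mathbb E_{\xi\sim\mathcal D_j}[f(\mathbf w;\xi)],\tag{1}$$

where the weights $p_j>0$ sum to one. Ribero, Vikalo and de Veciana [1] proposed FLICS-AVG for this problem. Their main result, [1, Theorem 1], bounds the smallest expected squared gradient over $T$ rounds, and their Corollary 1.1 derives an $O(1/\sqrt T)$ rate.

A new proof has to deal with two difficulties. First, the theorem prints a sum over rounds where the corollary needs an average. Second, the proof in [1] takes the participation in a round, conditioned on the past, to have its long-term mean [1, Lemma 4]. This fails even under constant availability. With two equally weighted groups and a budget of one client, the policy gives the whole budget to a group that has fallen behind, so the other group contributes nothing to that round. The policy balances the groups only over time.

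### A. Contributions

We prove the printed inequality under the assumptions of [1] (Theorem 1(a)). We prove the averaged inequality and the rate for availability driven by a finite Markov chain (Theorem 1(b), Corollary 1.1). This is more than the ergodicity assumed in [1], but under ergodicity alone both claims are false (Theorem 2).

The simplification comes from one deterministic inequality, Lemma 1, which bounds the gradients by a moving average of the update errors. Averaging is linear, so the triangle inequality separates data noise, uneven participation and local drift. This replaces the unbiasedness, inner-product, covariance and second-moment computations of [1, Lemmas 4–7]. The two results that [1] imports, a drift bound [3] and convergence of the participation estimates [5], are proved here in the form needed. Beyond elementary inequalities, we use only the Azuma–Hoeffding inequality and the Poisson equation of a finite chain.

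### B. Related Work

The analysis in [1] adapts that of Yang, Fang and Liu [3]; we know of no other proof of its theorem. Markov availability was assumed in the earlier paper [2], which treats strongly convex losses. Wang and Ji [6] handle general participation through averages over windows, using nested recurrences and an algorithm that periodically amplifies its updates. The closest result is that of Sun et al. [7], who use inverse empirical frequencies as weights and obtain an $\tilde O(1/\sqrt T)$ rate when participation itself is a finite-order Markov chain. Under FLICS-AVG, participation also depends on the cumulative counts. Xiang et al. [8] study a different algorithm under non-stationary availability that is independent across rounds.

**Remark 1.** Lemma 1 is a perturbed-iterate argument [9]. Its nearest predecessor is due to Koloskova et al. [10], who restart a virtual sequence every $1/(L\gamma)$ steps, where $L$ is the smoothness constant and $\gamma$ the step size. We discount on the same time scale, which removes the restarts. Similar shifted sequences are used for momentum methods [11]. Lemma 2 draws on Fujishige's minimum-norm base [12] and on the Poisson-equation method of stochastic approximation [13]. Long-run averages of greedy schedulers are analyzed in [5], [14], [15]. Our drift estimate is a version of those in [3], [4].

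## II. Preliminaries

**Notation.** Let $[M]=\{1,\dots,M\}$. For a random sequence $z=(z_t)_{t\ge1}$ of scalars or vectors, put

$$\|z\|_T=\Big(\frac1T\sum_{t=1}^T\mathbb E\|z_t\|^2\Big)^{1/2}.$$

Products of sequences are termwise, and $\psi(\mathbf w)$ denotes the sequence $(\psi(\mathbf w^t))_t$ when it appears inside $\|\cdot\|_T$. The letter $C$ denotes constants that depend only on $\mathbf p$ and the availability process. Appendix A lists the main symbols.

### A. System model

In round $t$, group $j$ has $a_j(t)$ available clients, and the expected number of participants may not exceed $k(t)$. The feasible vectors of expected participation are

$$\mathcal R(\mathbf a,k)=\Big\{\mathbf r:\ 0\le r_j\le a_j,\ \sum_jr_j\le k\Big\}.$$

The clients' coin flips and data samples are fresh in each round and independent of the availability process. Martingales are taken with respect to the history of completed rounds.

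### B. Moving averages

For $0<\alpha\le1$, define $(\Phi z)_t=\alpha\sum_{i=1}^t(1-\alpha)^{t-i}z_i$ and $(\Phi z)_0=0$. Then

$$\|\Phi z\|_T\le\|z\|_T\quad\text{for every }z,\tag{2}$$

$$\|\Phi z\|_T\le\sqrt\alpha\,\|z\|_T\quad\text{for martingale differences }z,\tag{3}$$

$$\|\Phi z\|_T\le3\sqrt\alpha\quad\text{if }\mathbb E\|z_t\|^2\le1/t\text{ for all }t.\tag{4}$$

Inequality (2) holds because $\Phi$ is a combination of delays with nonnegative coefficients of sum at most one. Inequality (3) follows from orthogonality and $\alpha^2\sum_{i\ge0}(1-\alpha)^{2i}\le\alpha$. For (4), use the triangle inequality in $L^2$: the terms with $i\le1/\alpha$ contribute at most $\alpha\sum_{i\le1/\alpha}i^{-1/2}\le2\sqrt\alpha$, and the others at most $\sqrt\alpha$.

## III. The Selection Model

### A. Algorithm description

Let $S_j(t)$ be the number of participants from group $j$ in round $t$. Put $\mathbf N(t)=\sum_{i\le t}\mathbf S(i)$ and $\hat{\mathbf s}(t)=\mathbf N(t)/t$. Round $t$ starts from the model $\mathbf w^t$, so $\mathbf w^1$ is the initial model.

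**Client selection policy.** The server chooses

$$\mathbf r(t)\in\arg\min_{\mathbf r\in\mathcal R(\mathbf a(t),k(t))}\ \sum_{j:\,a_j(t)>0}\frac{p_j^2}{N_j(t-1)+r_j}.\tag{5}$$

The omitted terms do not depend on $\mathbf r$. Each available client of group $j$ then participates with probability $r_j(t)/a_j(t)$.

**Aggregation.** Each participant runs $T_L$ steps of SGD from $\mathbf w^t$ with step size $\eta_L$. The server multiplies each displacement from group $j$ by $\eta p_j/\hat s_j(t)$ and adds the results to $\mathbf w^t$. Let $\mathbf g_j(t)$ be the mean of all stochastic gradients computed by group $j$ in the round. With $\gamma=\eta\eta_LT_L$, the update is

$$\mathbf w^{t+1}=\mathbf w^t-\gamma\mathbf u_t,\qquad \mathbf u_t=\sum_jp_jq_j(t)\mathbf g_j(t),\qquad q_j(t)=\frac{S_j(t)}{\hat s_j(t)}.\tag{6}$$

Both $q_j(t)$ and $\mathbf g_j(t)$ are zero when $S_j(t)=0$. Note that $0\le q_j(t)\le t$.

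**Remark 2.** Where the pseudocode of [1] differs from its analysis, we follow the analysis. Thus $\hat{\mathbf s}(t)$ is the empirical mean, the aggregate is not also divided by the number of participants, and the server has a step size $\eta$. The case $\eta=1$ is the server update named in [1, Theorem 1]. Part (a) of Theorem 1 does not depend on these conventions.

### B. Analysis of the algorithm

Assumptions 1–4 are those of [1].

**Assumption 1.** *The process $(\mathbf a(t),k(t))_t$ takes finitely many values and is ergodic, with a stationary distribution.*

**Assumption 2.** *Each $\nabla F_j$ is $L$-Lipschitz.*

**Assumption 3.** *The stochastic gradients of group $j$ have mean $\nabla F_j$ and variance at most $\sigma_L^2$.*

**Assumption 4.** *The stochastic gradients have norm at most $G$.*

For the rate, we replace Assumption 1 by the following, which covers i.i.d., cyclic and Markov availability.

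**Assumption 1′.** *The pair $(\mathbf a(t),k(t))$ is a function of the state $\omega_t$ of a finite irreducible Markov chain with stationary law $\pi$. The chain may be periodic and may start anywhere.*

**Algorithm convergence.** Write

$$D=F(\mathbf w^1)-\min F,\qquad \lambda=L\eta_LT_L,\qquad \alpha=L\gamma=\eta\lambda.$$

As in [1], let $\mathbf s^*=\lim_t\hat{\mathbf s}(t)$ be the long-term participation, and suppose that $s_j^*>r_{\min}>0$. Let $\epsilon$ satisfy $|\hat s_j(t)-s_j^*|<\epsilon$ for all $j,t$, and put $\hat\epsilon=1+\epsilon/r_{\min}$. Any $\epsilon$ exceeding every possible $a_j$ qualifies. The symbol $\sigma_G$ is undefined in [1]; following [3], it is a uniform bound on $\|\nabla F_j-\nabla F\|$.

Let $\Sigma$ be the correlation matrix of the participation counts, that is, their matrix of second moments. We use only that it is nonzero and has nonnegative entries. Since $\hat s_j(t)\le\hat\epsilon s_j^*$,

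$$\sigma_T:=\frac1T\sum_{t=1}^T\sum_{i,j}\frac{p_ip_j\Sigma_{ij}}{\hat s_i(t)\hat s_j(t)}\ \ge\ \sigma_*:=\frac1{\hat\epsilon^2}\sum_{i,j}\frac{p_ip_j\Sigma_{ij}}{s_i^*s_j^*}>0,\tag{7}$$

where $\sigma_T=\infty$ if a denominator vanishes. In this notation, the bound of [1, Theorem 1] is

$$\begin{aligned}c\min_{t\in[T]}\mathbb E\|\nabla F(\mathbf w^t)\|^2\le{}&\frac D{\gamma T}+\frac{\alpha\hat\epsilon\sigma_L^2\|\mathbf p\|^2}{2T_L}+\frac52\lambda^2M\|\mathbf p\|^2\Big(\frac{\sigma_L^2}{T_L}+6\sigma_G^2\Big)\\&+\frac{\alpha(\sigma_L^2+G^2)}{2\hat\epsilon T_L^2}\,V,\end{aligned}\tag{8}$$

with $V=T\sigma_T$ and an unspecified constant $c>0$.

**Theorem 1.** *Let Assumptions 2–4 hold.*

*(a) Under Assumption 1, inequality (8) holds for all step sizes with $V=T\sigma_T$ and $c=\sqrt{\sigma_*/\hat\epsilon}\,/T_L$.*

*(b) Under Assumption 1′, there is a $\kappa$ depending only on $\mathbf p$ and the chain such that, whenever $\eta\ge1$ or $\lambda\le1/5$,*

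$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\mathbf w^t)\|^2\le\frac{96D}{\gamma T}+1350\lambda^2\Big(\sigma_G^2+\frac{\sigma_L^2}{T_L}\Big)+\kappa\alpha G^2.\tag{9}$$

*In particular, (8) holds with $V=\sigma_T$ and $1/c=\max\{540,\ 2\kappa\hat\epsilon T_L^2/\sigma_*\}$.*

Substituting the step sizes of [1] into (9) gives the rate.

**Corollary 1.1.** *Under Assumptions 1′ and 2–4, let $\eta_L=1/(\sqrt T\,T_LL)$ and $\eta=\sqrt{T_LM}$. Then*

$$\min_{t\in[T]}\mathbb E\|\nabla F(\mathbf w^t)\|^2\le\frac{96LD}{\sqrt{T_LMT}}+\kappa G^2\sqrt{\frac{T_LM}T}+\frac{1350(\sigma_G^2+\sigma_L^2/T_L)}T.$$

**Discussion of Theorem 1.** In neither part does $c$ depend on $T$, the step sizes or the losses. Part (b) covers all step sizes allowed by the proof in [1], which requires $15\lambda^2M\|\mathbf p\|^2<1/2$ and hence $\lambda<1/5$.

Elsewhere, [1] calls $\Sigma$ a covariance matrix. For a nonzero diagonal covariance, the case discussed there, nothing changes. For an arbitrary covariance, both parts hold with $\sigma_*=1$ and with $1+\sigma_T$ in place of $\sigma_T$. That is the quantity appearing in [1, Corollary 1.1].

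**Limits of the ergodic assumption.** Part (a) gives no convergence, because its last term grows with $T$. Under Assumption 1 alone, it cannot be upgraded to the averaged form.

**Theorem 2.** *There is an instance satisfying Assumptions 1–4, with $\sigma_T\le4$ on every realization, for which the step sizes of Corollary 1.1 give*

$$\min_{t\in[T]}\mathbb E\|\nabla F(\mathbf w^t)\|^2=\Omega(T^{-1/4}).$$

*Hence [1, Corollary 1.1], and (8) with $V=\sigma_T$, are false for general ergodic availability.*

## IV. Conclusion

The convergence of FLICS-AVG follows from two facts. Gradient descent tolerates any errors whose moving average is small, and greedy selection keeps the moving average of participation close to its long-term value. The second fact needs quantitative control of the availability process, which a finite Markov chain supplies and ergodicity does not. We have not optimized the dependence of $\kappa$ on the chain.

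## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $\mathbf S(t),\ \mathbf N(t)$ | participation counts in round $t$ and up to round $t$ |
| $q_j(t)$ | total importance weight $S_j(t)/\hat s_j(t)$ of group $j$ |
| $\gamma$ | effective step size $\eta\eta_LT_L$ |
| $\alpha,\ \lambda$ | normalized step sizes $L\gamma$ and $L\eta_LT_L$ |
| $\Phi$ | moving average with rate $\alpha$ |
| $\mathbf e_t$ | update error $\mathbf u_t-\nabla F(\mathbf w^t)$ |

## Appendix B: Proofs of Theorem 1 and Theorem 2

*Proof of Theorem 1(a).* Smoothness gives $\|\nabla F(\mathbf w^1)\|\le\sqrt{2LD}$, and Assumption 4 gives $\|\nabla F(\mathbf w^1)\|\le G$. By (7) and the AM–GM inequality, the first and last terms on the right of (8) sum to at least

$$\frac D{\gamma T}+\frac{L\gamma TG^2\sigma_*}{2\hat\epsilon T_L^2}\ \ge\ cG\sqrt{2LD}\ \ge\ c\|\nabla F(\mathbf w^1)\|^2.\qquad\square$$

*Proof of Theorem 1(b).* Put $R=\|\nabla F(\mathbf w)\|_T$ and $\bar\sigma=\sigma_G+\sigma_L/\sqrt{T_L}$. Since $R\le G$, taking $\kappa\ge5$ settles the case $\alpha>1/5$. Otherwise $\alpha\le1/5$, and $\lambda\le1/5$ under either step-size condition.

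Consider a local run $\mathbf w^{(0)},\dots,\mathbf w^{(T_L-1)}$ of group $j$ started at a fixed point $\mathbf z$. Let $\mathbf v_j(\mathbf z)$ be the expected mean of its stochastic gradients, and let $\rho=L\max_k(\mathbb E\|\mathbf w^{(k)}-\mathbf z\|^2)^{1/2}$. Each stochastic gradient is the sum of $\nabla F_j(\mathbf z)$, a term of $L^2$ norm at most $\rho$, and a martingale difference of variance at most $\sigma_L^2$. Summing the local steps gives

$$\rho\le\lambda\big(\|\nabla F_j(\mathbf z)\|+\rho+\sigma_L/\sqrt{T_L}\big).$$

Since $\|\mathbf v_j(\mathbf z)-\nabla F_j(\mathbf z)\|\le\rho$ and $\lambda\le1/5$, we obtain

$$\|\mathbf v_j(\mathbf z)-\nabla F_j(\mathbf z)\|\le\theta(\mathbf z):=\min\Big\{2G,\ \tfrac14\|\nabla F(\mathbf z)\|+\tfrac54\lambda\bar\sigma\Big\}.$$

The function $\theta$ is $L$-Lipschitz. Now split the update error as

$$\mathbf e=\sum_jp_j\Big[\underbrace{q_j\big(\mathbf g_j-\mathbf v_j(\mathbf w)\big)}_{\text{noise}}+\underbrace{(q_j-1)\nabla F_j(\mathbf w)}_{\text{participation}}+\underbrace{q_j\big(\mathbf v_j(\mathbf w)-\nabla F_j(\mathbf w)\big)}_{\text{drift}}\Big],\tag{10}$$

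and bound $\|\Phi[\,\cdot\,]\|_T$ for each part.

- The noise is a martingale difference of norm at most $2Gq_j$, and $\mathbb Eq_j(t)^2\le C$ by Lemma 2. By (3), it contributes at most $CG\sqrt\alpha$.
- The participation term contributes at most $CG\sqrt\alpha$, by Lemma 3.
- The drift has norm at most $q_j\theta(\mathbf w)=\theta(\mathbf w)+(q_j-1)\theta(\mathbf w)$, and $\Phi$ has nonnegative coefficients. By (2) and Lemma 3, it contributes at most $\frac14R+\frac54\lambda\bar\sigma+CG\sqrt\alpha$.

Lemma 1 therefore gives

$$R\le\sqrt{2D/(\gamma T)}+\tfrac34R+\tfrac{15}4\lambda\bar\sigma+CG\sqrt\alpha.$$

Thus $R\le4\sqrt{2D/(\gamma T)}+15\lambda\bar\sigma+CG\sqrt\alpha$, and squaring yields (9). Inequality (8) follows term by term, using $M\|\mathbf p\|^2\ge1$ and (7). $\square$

**Remark 3.** If one grants per-round unbiasedness, $\mathbb E[q_j(t)\mid\text{past}]=1$, as [1] does up to a common factor, then Lemma 1 is the only lemma needed. Put $Q=\sum_jp_jq_j$. The total noise, the total participation term and $(Q-1)\theta(\mathbf w)$ are then martingale differences, each of $\|\cdot\|_T$-norm at most $2G\|Q\|_T$. So (3) gives (9) with $\kappa$ an absolute multiple of

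$$\|Q\|_T^2=\frac1T\sum_t\sum_{i,j}\mathbb E\,\frac{p_ip_jS_i(t)S_j(t)}{\hat s_i(t)\hat s_j(t)},$$

which is the counterpart of $\sigma_T$. Lemmas 2 and 3 serve only to dispense with that premise.

*Proof of Theorem 2.* Take $M=2$, $\mathbf p=(\frac12,\frac12)$, $d=T_L=1$, $w^1=1$ and exact gradients. Let $F_1'(w)$ and $F_2'(w)$ be $w-1$ and $w+1$, each clipped to $[-2,2]$. Then $L=1$, $G=2$, $\gamma=\sqrt{2/T}$, and $F'(w)=w$ on $[-1,1]$.

Let $k(t)=3$ and $a_2(t)=1$. The sequence $a_1(t)$ consists of independent cycles, each made of $\ell$ ones followed by $\ell$ twos, where $\Pr(\ell\ge n)=n^{-5/4}$. The cycle length and the position in the cycle form an irreducible positive recurrent chain. We take its stationary version, which is ergodic. All available clients participate, so $\hat s_j(t)\ge1$ and $\sigma_T\le4$.

Let $T$ be large enough that $\gamma\le1/72$. Since $q_2=1$ and $0\le q_1\le2$, the update is

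$$w^{t+1}=(1-\gamma)w^t+\tfrac\gamma2\,(q_1(t)-1)(1-w^t).$$

It keeps $w^t$ in $[-1,1]$ and lowers it by at most $\gamma$ per round. Hence $w^t\ge1/2$ for $t\le1/(2\gamma)$.

For $1/(2\gamma)<t\le T$, consider the event that round 1 lies in a run of ones that ends at some round $n\in[t/2,3t/4]$. Its probability is

$$\sum_{t/2\le n\le3t/4}\frac{\Pr(\ell\ge n)}{2\mathbb E\ell}=\Omega(t^{-1/4}).$$

On this event $q_1=1$ through round $n$, so $w^{n+1}\ge0$. The following run of twos lasts at least through round $2n\ge t$. For $n<i<t$ we thus have $q_1(i)=2/(2-n/i)\ge4/3$, and so

$$w^{i+1}\ge(1-7\gamma/6)\,w^i+\gamma/6.$$

There are at least $t/4-1\ge1/(9\gamma)$ such rounds, whence $w^t\ge(1-e^{-7/54})/7$. Therefore $\mathbb E F'(w^t)^2=\Omega(T^{-1/4})$ uniformly in $t\le T$. $\square$

**Remark 4.** The example also shows that $c$ cannot be an absolute constant. Replacing $\ell$ by $\min\{\ell,T\}$ gives finite chains with the same $\mathbf s^*$, $\Sigma$ and lower bound, so in (b) the constant must depend on the chain. In (a) it must depend on $\hat\epsilon$ and $T_L$. Indeed, fix $T$ and $\gamma$, and let either $\epsilon\to\infty$, or $T_L\to\infty$ with $\lambda\to0$. The iterates equal or tend to those above, while the right side of (8) tends to $O(T^{-1/2})$.

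## Appendix C: Key Lemmas

**Lemma 1.** *Let $\mathbf w^{t+1}=\mathbf w^t-\gamma(\nabla F(\mathbf w^t)+\mathbf e_t)$ with arbitrary errors $\mathbf e_t$, and let $\alpha=L\gamma\le1$. Then*

$$\|\nabla F(\mathbf w)\|_T\le\sqrt{2D/(\gamma T)}+3\|\Phi\mathbf e\|_T.$$

*Proof.* Put $\mathbf m=\Phi\mathbf e$ and $\mathbf x_t=\mathbf w^t+\mathbf m_{t-1}/L$. Since $\mathbf m_t-\mathbf m_{t-1}=\alpha(\mathbf e_t-\mathbf m_{t-1})$, the current error cancels:

$$\mathbf x_{t+1}=\mathbf x_t-\gamma\mathbf d_t,\qquad\mathbf d_t=\nabla F(\mathbf w^t)+\mathbf m_{t-1}.$$

Smoothness gives $\|\nabla F(\mathbf w^t)-\nabla F(\mathbf x_t)\|\le\|\mathbf m_{t-1}\|$, so $\|\mathbf d_t-\nabla F(\mathbf x_t)\|\le2\|\mathbf m_{t-1}\|$. As $L\gamma\le1$,

$$\begin{aligned}F(\mathbf x_{t+1})-F(\mathbf x_t)&\le-\gamma\langle\nabla F(\mathbf x_t),\mathbf d_t\rangle+\tfrac\gamma2\|\mathbf d_t\|^2\\&\le-\tfrac\gamma2\|\nabla F(\mathbf x_t)\|^2+2\gamma\|\mathbf m_{t-1}\|^2.\end{aligned}$$

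Summing from $\mathbf x_1=\mathbf w^1$ gives $\|\nabla F(\mathbf x)\|_T\le\sqrt{2D/(\gamma T)}+2\|\mathbf m\|_T$. Passing from $\mathbf x$ to $\mathbf w$ adds at most $\|\mathbf m\|_T$. $\square$

**Lemma 2.** *Under Assumption 1′, $\hat{\mathbf s}(t)$ converges almost surely to a deterministic vector $\mathbf s^*$. If $s_j^*>0$, then $y_j=\Phi[S_j/s_j^*-1]$ and $\delta_j=q_j-S_j/s_j^*$ satisfy*

$$\|y_j\|_T\le C\sqrt\alpha,\qquad\mathbb E\,\delta_j(t)^2\le C/t.$$

*Proof.* In this proof $\langle\mathbf x,\mathbf b\rangle=\sum_jx_jb_j/p_j$, with norm $|\cdot|$. For a state $\omega$ with values $(\mathbf a,k)$, let $B_\omega$ be the set of $\mathbf b\in\mathcal R(\mathbf a,k)$ with $\sum_jb_j=\min\{k,\sum_ja_j\}$. Let $\mathbf s$ be the shortest vector in the compact convex set $B=\sum_\omega\pi(\omega)B_\omega$. Define

$$h_\omega(\mathbf x)=\min_{\mathbf b\in B_\omega}\langle\mathbf x,\mathbf b-\mathbf s\rangle,\qquad h(\mathbf x)=\sum_\omega\pi(\omega)h_\omega(\mathbf x)=\min_{\mathbf b\in B}\langle\mathbf x,\mathbf b-\mathbf s\rangle.$$

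These functions are $C$-Lipschitz, superadditive and positively homogeneous. Also $h\le0$ because $\mathbf s\in B$, and $h(\mathbf s)=0$ because $\mathbf s$ is shortest.

For $\alpha\in[0,1]$, now including zero, put

$$\mathbf Y_0=0,\qquad\mathbf Y_t=(1-\alpha)\mathbf Y_{t-1}+\mathbf S(t)-\mathbf s,\qquad\mathbf X_t=\mathbf N(t)-\mathbf Y_t.$$

Since $\alpha|\mathbf Y_t|\le C$, the increments of $\mathbf N$, $\mathbf Y$ and $\mathbf X$ are bounded by $C$. We claim that

$$|\mathbf Y_n|^2+\alpha\sum_{t<n}|\mathbf Y_t|^2\le Cn+Z_n.\tag{11}$$

Here and below, $Z$ denotes a martingale with $Z_0=0$ and $|Z_t-Z_{t-1}|\le Ct$, which may change from line to line.

*The greedy step.* The objective (5) has partial derivatives $-1/\ell_j^2$, where $\ell_j=(N_j(t-1)+r_j(t))/p_j$. So $\mathbf r(t)\in B_{\omega_t}$, and $\ell_i\le\ell_j$ whenever $r_i(t)>0$ and $r_j(t)<a_j(t)$. Every other point of $B_{\omega_t}$ is reached by moving mass from such indices $i$ to such indices $j$. Thus $\mathbf r(t)$ minimizes $\langle\mathbf N(t-1)+\mathbf r(t),\cdot\,\rangle$ over $B_{\omega_t}$. Since $\mathbf r(t)$ is bounded and $\mathbf Y=\mathbf N-\mathbf X$,

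$$\langle\mathbf Y_{t-1},\mathbf r(t)-\mathbf s\rangle\le h_{\omega_t}(\mathbf N(t-1))-h_{\omega_t}(\mathbf X_{t-1})+C.\tag{12}$$

*Averaging over the chain.* Fix $\omega$, and let $P$ be the transition matrix. By irreducibility, the range of $I-P$ consists of all functions with $\pi$-mean zero. Hence $\mathbb 1_{\{\cdot=\omega\}}-\pi(\omega)=U-PU$ for some function $U$. The sequence $z_t=h_\omega(\mathbf N(t))-h_\omega(\mathbf X_t)$ has bounded increments and $z_0=0$, and

$$\begin{aligned}\sum_{t=1}^nz_{t-1}\big(\mathbb 1_{\{\omega_t=\omega\}}-\pi(\omega)\big)={}&\sum_{t=2}^nz_{t-1}\big(U(\omega_t)-PU(\omega_{t-1})\big)\\&+\sum_{t=2}^nz_{t-1}\big(PU(\omega_{t-1})-PU(\omega_t)\big).\end{aligned}$$

The first sum on the right is of type $Z_n$. The second is at most $Cn$, by summation by parts. Given the past and $\omega_t$, the vector $\mathbf S(t)$ has mean $\mathbf r(t)$, so $\sum_{t\le n}\langle\mathbf Y_{t-1},\mathbf S(t)-\mathbf r(t)\rangle$ is also of type $Z_n$. Summing (12) over $t$, and the last display over $\omega$, gives

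$$\sum_{t=1}^n\langle\mathbf Y_{t-1},\mathbf S(t)-\mathbf s\rangle\le\sum_{t<n}\big[h(\mathbf N(t))-h(\mathbf X_t)\big]+Cn+Z_n.\tag{13}$$

*Telescoping.* The sum on the right of (13) is nonpositive. If $\alpha=0$, this holds because $\mathbf X_t=t\mathbf s$. If $\alpha>0$, the identity $\mathbf X_{t+1}=(1-\alpha)\mathbf X_t+\alpha\mathbf N(t)+\mathbf s$ and superadditivity give

$$\alpha\big[h(\mathbf N(t))-h(\mathbf X_t)\big]\le h(\mathbf X_{t+1})-h(\mathbf X_t),$$

and the right side sums to $h(\mathbf X_n)\le0$. Claim (11) now follows by summing

$$|\mathbf Y_t|^2\le(1-\alpha)|\mathbf Y_{t-1}|^2+2(1-\alpha)\langle\mathbf Y_{t-1},\mathbf S(t)-\mathbf s\rangle+C.$$

*Consequences.* For $\alpha=0$, (11) reads $n^2|\hat{\mathbf s}(n)-\mathbf s|^2\le Cn+Z_n$, so $\mathbb E|\hat{\mathbf s}(n)-\mathbf s|^2\le C/n$. The Azuma–Hoeffding inequality states that $\Pr(Z_n\ge x)\le e^{-x^2/(2nb^2)}$ for $x>0$ when the increments are bounded by $b$. Taking $b=Cn$ and $x=\tau^2n^2/2$ shows that $\Pr(|\hat{\mathbf s}(n)-\mathbf s|\ge\tau)$ decays exponentially in $n$ for each $\tau>0$. Hence $\hat{\mathbf s}(n)\to\mathbf s$ almost surely, and $\mathbf s^*=\mathbf s$.

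If $\hat s_j(t)\ge s_j^*/2$, then $|\delta_j(t)|\le C|\hat{\mathbf s}(t)-\mathbf s|$. The opposite event has exponentially small probability, and $|\delta_j(t)|\le t+C$ always. Thus $\mathbb E\delta_j(t)^2\le C/t$.

For $\alpha>0$, we have $y_j(t)=\alpha Y_{t,j}/s_j^*$. Taking expectations in (11) with $n=T+1$ gives $\|y_j\|_T^2\le C\alpha$. $\square$

**Lemma 3.** *In the setting of Theorem 1(b), let $\alpha\le1$, and let $\psi$ be an $L$-Lipschitz scalar or vector function with $\|\psi\|\le2G$. Then*

$$\|\Phi[(q_j-1)\psi(\mathbf w)]\|_T\le CG\sqrt\alpha.$$

*Proof.* Write $\psi_t=\psi(\mathbf w^t)$, and put $\zeta_1=0$ and $\zeta_t=\frac{1-\alpha}\alpha\,y_j(t-1)(\psi_t-\psi_{t-1})$ for $t\ge2$. Multiplying the recursion for $y_j$ by $\psi_t$ gives $y_j\psi=\Phi[(S_j/s_j^*-1)\psi+\zeta]$. Equivalently,

$$\Phi[(q_j-1)\psi]=y_j\psi+\Phi[\delta_j\psi]-\Phi\zeta.$$

The first two terms on the right have norm at most $CG\sqrt\alpha$, by Lemma 2 and (4).

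For the third, $\|\psi_{t+1}-\psi_t\|\le\alpha\|\mathbf u_t\|$ and $\|\mathbf u_t\|\le G(C+\sum_i|\delta_i(t)|)$. Also $|y_j(t)|\le C\min\{1,\alpha t\}\le C\sqrt{\alpha t}$, because $S_j$ is bounded. Therefore

$$\|\zeta_{t+1}\|\le|y_j(t)|\,\|\mathbf u_t\|\le CG\Big(|y_j(t)|+\sqrt{\alpha t}\sum_i|\delta_i(t)|\Big).$$

Lemma 2 gives $\|\zeta\|_T\le CG\sqrt\alpha$, and (2) completes the proof. $\square$
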